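\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{A new centering equation for full-Newton step infeasible
interior-point methods: the exponent $1/p$ for $\ell_p$-accretive
complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We replace the centering equation $xs=\mu e$ by $x^{p-1}s=\mu e$ and
study the resulting infeasible interior-point method, which takes one
full Newton step per iteration. We assume that the linear
complementarity problem has a solution of known bounded size. If its
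matrix is accretive in $\ell_p$ for a fixed $p>1$, then the method
needs $O(n^{1/p}\log(n\zeta/\varepsilon))$ iterations, where $\zeta$
measures the size of the starting data. Monotone problems are the case
$p=2$, and for every $p>2$ the exponent is smaller than $1/2$. We prove
that the exponent $1/p$ is optimal among methods whose feasible
piecewise linear trajectories stay within a constant factor of a path
defined by one decreasing curve, common to all coordinates. Near the
classical central path, $\Omega(n)$ steps can be necessary for every
$p\neq2$. For $P$-matrices that satisfy a weak maximum principle with a
bounded constant, our bound is logarithmic in the dimension and in the
conditioning, although their handicap can be exponentially large under
every diagonal scaling.
\end{abstract}

\noindent{\bf keywords}: Linear complementarity problem, infeasible
interior-point methods, new search directions, accretive matrices,
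iteration complexity.\\

\noindent{\bf AMS}: 90C33, 90C51.

\section{Introduction}
Since the work of Karmarkar \cite{Karmarkar}, interior-point methods
(IPMs) have been a main tool for linear optimization (LO) and for the
linear complementarity problem (LCP). Feasible full-Newton step IPMs
need $O(\sqrt n)$ iterations per digit of accuracy \cite{RTV}. Roos
\cite{Roos,NewRoos} gave infeasible versions (IIPMs) which need $O(n)$
iterations per digit. Darvay \cite{Darvay} obtained new search
directions from an algebraic equivalent transformation (AET) of the
centering equation, and Pan et al. \cite{Pan} used the logarithm for
this purpose. Darvay and Tak\'acs \cite{Takacs} transformed an equation
in which both sides depend on the variables, and Kheirfam
\cite{Kheirfam} built a one-step IIPM on their direction. These
transformations leave the central path unchanged, and the iteration
bounds obtained with them have the classical order.

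Kojima et al. \cite{KMNY} solved the $P_*(\kappa)$-LCP with
$O((1+\kappa)\sqrt n)$ iterations per digit. A recent unified analysis
of AET-based IIPMs for this class gives $O((1+\kappa)^2n)$
\cite{Unified}. Ma, V\'egh and Vladu \cite{MVV} obtained
$O(n^{9/8}\sqrt{1+\kappa})$, up to the logarithmic factor. E.-Nagy and
V\'egh \cite{NV} gave an algorithm which is polynomial in the input size
and in the best handicap $\kappa$ attainable by scaling the rows. For
symmetric $M$-matrices, Vladu \cite{Vladu} reduced the exponent of $n$
from $1/2$ to $1/3$. Strictly diagonally dominant problems can also be
solved with a linear number of pivots \cite{PC}.

The two-sided transformation in \cite{Takacs,Kheirfam} suggests the
following question. If the centering equation is written as $x=\mu/s$
and its sides are transformed differently, so that the path itself
changes, can the exponent of $n$ be improved? We answer it for the
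equation $x^{p-1}s=\mu e$. The corresponding matrices are the
$\ell_p$-accretive ones, which are the classical analogue of positive
semidefinite matrices in the space $\ell_p$ \cite{LP}. Our results are
as follows; the upper bounds assume a known bound on some solution.
\begin{itemize}
\item For fixed $p>1$, a one-step IIPM solves $\ell_p$-accretive LCPs
with $O(n^{1/p})$ iterations per digit. Neither symmetry nor a sign
pattern is required, and the analysis allows a handicap
(Theorem~\ref{main}).
\item For a $P$-matrix, $O(\Lambda^2\log(2n\Gamma))$ iterations per digit
suffice. Here $\Lambda$ is the constant in a weak maximum principle and
$\Gamma$ bounds the conditioning of the principal submatrices
(Corollary~\ref{cormax}). A large $p$ can give an exponentially smaller
bound than the optimized handicap of \cite{NV} (Example~\ref{exsep}).
\item No centering equation that is the same in all coordinates gives a
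feasible path-following method with an exponent below $1/p$
(Theorem~\ref{low1}). For $p\ne2$, feasible methods that stay near the
classical path can need $\Omega(n)$ steps, whichever AET they use
(Theorem~\ref{low2}).
\end{itemize}
To our knowledge, these are the first iteration bounds for
$\ell_p$-accretive LCPs as a class when $p\neq2$. The equation
$x^{p-1}s=\mu e$ is known: it is the optimality condition for an inverse
power barrier, studied for LO in \cite{HRT}. What is new is its pairing
with accretivity, which lets us carry out the analysis in the
$\ell_p$-norm. Our starting point uses artificial upper bounds as in
\cite{KMNY}. Our lower bounds count line segments in a neighborhood of
the path, as in \cite{ABGJ}; see \cite{TY} for earlier lower bounds.

Section 2 introduces the matrix classes and the perturbed problem.
Section 3 derives the search directions and states the algorithm, which
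is analyzed in Section 4. The lower bounds are proved in Section 5, and
Section 6 concludes.

\section{Preliminaries}
For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the
problem
\[
(LCP)\qquad s=Mx+q,\quad x\geq0,\quad s\geq0,\quad xs=0.
\]
Operations on vectors are componentwise, $e$ is the all-one vector, and
$t^{\pm}=\max\{\pm t,0\}$. We fix $1<p<\infty$ and put
\[
\psi(t):=\sgn(t)|t|^{p-1},\qquad \eta:=\min\{1,p-1\}.
\]

\begin{definition}
Let $\chi\geq1$. We write $M\in\mathcal A_p(\chi)$ if
\begin{equation}\label{class}
\sum_{i=1}^n\big[\psi(x_i)(Mx)_i\big]^-\leq
\chi^p\sum_{i=1}^n\big[\psi(x_i)(Mx)_i\big]^+
\qquad\text{for all }x\in\mathbb R^n.
\end{equation}
The matrices in $\mathcal A_p(1)$, that is, those with
$\psi(x)^TMx\geq0$ for all $x$, are called \emph{$\ell_p$-accretive}.
\end{definition}

The class $\mathcal A_2(\chi)$ is $P_*(\kappa)$ with $\chi^2=1+4\kappa$.
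In particular, $\mathcal A_2(1)$ gives the monotone LCPs, which include
LO.

In Sections 2--4 we assume that $M\in\mathcal A_p(\chi)$ and that we know
a number $\xi>0$ such that
\begin{equation}\label{xi}
\|x^*\|_\infty\leq\xi\quad\text{for some solution }(x^*,s^*)\text{ of (LCP)}.
\end{equation}
Let $\err(x,s):=\max_i\min\{x_i,s_i\}$. A pair $(x,s)\geq0$ is an
\emph{$\varepsilon$-solution} if
\[
\max\big\{\err(x,s),\ \|s-Mx-q\|_\infty\big\}\leq\varepsilon .
\]
We treat the residual $r=s-Mx-q$ as a positive variable and pair it with
the slack $y$ of the bound $x\leq2\xi e$. This gives the linear equations
\begin{equation}\label{lin}
s-r=Mx+q,\qquad x+y=2\xi e .
\end{equation}
With $z:=(x;y)$ and $w:=(s;r)$ in $\mathbb R^{2n}$, the perturbed central
path is defined by (\ref{lin}) and the new centering equation
\begin{equation}\label{cent}
\psi(z)w=\mu e,\qquad z>0,\quad w>0 .
\end{equation}
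The first lemma transfers (\ref{class}) to the enlarged system.

\begin{lemma}\label{lem1}
Let $(\Delta z,\Delta w)$ be the difference of two solutions of
{\rm(\ref{lin})}, and let $t_k=\psi(\Delta z_k)\Delta w_k$. Then
$\sum_{k=1}^{2n}t_k^-\leq\chi^p\sum_{k=1}^{2n}t_k^+$.
\end{lemma}
\begin{proof}
We have $\Delta y=-\Delta x$ and $\Delta s-\Delta r=M\Delta x$. Since
$\psi$ is odd, $t_i+t_{n+i}=\psi(\Delta x_i)(M\Delta x)_i$. The function
$\sigma(t)=\chi^pt^+-t^-=\max\{\chi^pt,t\}$ is subadditive. Hence, by
(\ref{class}),
$\sum_k\sigma(t_k)\geq\sum_i\sigma(t_i+t_{n+i})\geq0$.
\end{proof}

The next lemma shows that the residual vanishes together with $\mu$.

\begin{lemma}\label{lem2}
Let $0<\varepsilon\leq\xi/2$. Suppose that $(z,w)>0$ satisfies
{\rm(\ref{lin})} and $\psi(z)w\leq2\mu e$, where
$\mu\leq\varepsilon^p/(4n\chi^p)$. Then $(x,s)$ is an
$\varepsilon$-solution.
\end{lemma}
\begin{proof}
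First, $\min\{x_i,s_i\}^p\leq x_i^{p-1}s_i\leq2\mu\leq\varepsilon^p$.

The vectors $z^*=(x^*;2\xi e-x^*)$ and $w^*=(s^*;0)$ are nonnegative and
complementary, and they satisfy (\ref{lin}). Put
$t_k=\psi(z_k-z_k^*)(w_k-w_k^*)$. In both cases $z_k^*=0$ and $w_k^*=0$
we have $t_k\leq\psi(z_k)w_k\leq2\mu$. By Lemma \ref{lem1},
$t_k^-\leq4n\chi^p\mu\leq\varepsilon^p$ for every $k$.

If $y_i\leq\xi/2$, then $z^*_{n+i}-y_i\geq\xi/2$, and so
$(\xi/2)^{p-1}r_i\leq t_{n+i}^-\leq\varepsilon^p$. If $y_i>\xi/2$, then
$(\xi/2)^{p-1}r_i\leq2\mu\leq\varepsilon^p$. As $\varepsilon\leq\xi/2$,
we get $0<r_i\leq\varepsilon$ in either case.
\end{proof}

\section{New search directions}
Let $(z,w)>0$ satisfy (\ref{lin}), and define
\[
v:=\frac{\psi(z)w}{\mu}.
\]
We write (\ref{cent}) as $\log v=0$ and apply Newton's method. This
yields
\begin{equation}\label{newton}
\Delta s-\Delta r=M\Delta x,\qquad \Delta x+\Delta y=0,\qquad
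d_z+d_w=-\log v,
\end{equation}
where the scaled search directions are
\begin{equation}\label{scaled}
d_z:=(p-1)\frac{\Delta z}{z},\qquad d_w:=\frac{\Delta w}{w}.
\end{equation}
Note that
\begin{equation}\label{prod}
\psi(\Delta z)\Delta w=\frac{\mu}{(p-1)^{p-1}}\;v\,\psi(d_z)\,d_w .
\end{equation}
System (\ref{newton}) has a unique solution. Indeed, a solution of the
homogeneous system has $d_w=-d_z$, so no component of (\ref{prod}) is
positive. By Lemma \ref{lem1} all components vanish, and hence
$d_z=d_w=0$.

With $v=(v';v'')$ split into halves, (\ref{newton}) reduces to the
$n\times n$ system
\[
\Big(M+(p-1)\diag\Big(\frac sx+\frac ry\Big)\Big)\Delta x
=r\log v''-s\log v' .
\]
Thus a step has the same cost as in a classical IPM. After a full Newton
step, the iterate is $z_+=z+\Delta z$, $w_+=w+\Delta w$, and it again
satisfies (\ref{lin}). We measure proximity to the path by
\begin{equation}\label{prox}
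\delta(v):=\delta(z,w;\mu):=\|\log v\|_p .
\end{equation}
For the starting point we use
\[
g:=\xi Me+q,\qquad \zeta:=\max\{\xi,\|g\|_\infty\}.
\]

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}: an infeasible interior-point algorithm\\
\hline
{\bf Input:} exponent $p>1$; bound $\xi>0$; accuracy $\varepsilon>0$;\\
\qquad barrier update parameter $\theta$, $0<\theta<1$.\\
{\bf begin}\\
\quad $x:=\xi e$;\quad $y:=\xi e$;\quad $\mu:=\xi^{p-1}\zeta/\theta$;\\
\quad $s:=(\zeta/\theta)e+g/2$;\quad $r:=(\zeta/\theta)e-g/2$;\\
\quad {\bf while} $\max\{\err(x,s),\|r\|_\infty\}>\varepsilon$ {\bf do}\\
\qquad solve (\ref{newton}) for $(\Delta z,\Delta w)$;\\
\qquad $(z,w):=(z,w)+(\Delta z,\Delta w)$;\\
\qquad $\mu:=(1-\theta)\mu$;\\
\quad {\bf end}\\
{\bf end}.\\
\hline
\end{tabular}
\end{center}

\section{Analysis of the algorithm}
We look for $\theta$ and a threshold $\tau$ such that every iteration
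preserves positivity and the condition $\delta(v)\leq\tau$. We write
$\mu_+=(1-\theta)\mu$, $v_+=\psi(z_+)w_+/\mu_+$ and
\[
\omega:=\frac1\eta\|d_z\|_p^2+\|d_w\|_p^2 .
\]

\subsection{Upper bound for $\delta(v_+)$}
\begin{lemma}\label{lem3}
If $\omega\leq\eta/4$, then $|\Delta z|\leq z/2$ and
$|\Delta w|\leq w/2$. In particular $(z_+,w_+)>0$. Moreover,
\[
\delta(v_+)\leq\omega+\frac{\theta}{1-\theta}(2n)^{1/p}.
\]
\end{lemma}
\begin{proof}
Let $a=\Delta z/z=d_z/(p-1)$. Then
$\|a\|_\infty\leq\sqrt{\eta\omega}/\eta\leq1/2$ and
$\|d_w\|_\infty\leq\sqrt\omega\leq1/2$. By the last equation of
(\ref{newton}),
\[
\log v_+=(p-1)\big(\log(e+a)-a\big)+\big(\log(e+d_w)-d_w\big)
-\log(1-\theta)\,e .
\]
We have $|\log(1+t)-t|\leq t^2$ for $|t|\leq1/2$, and
$(p-1)a^2\leq d_z^2/\eta$. Therefore
\[
|\log v_+|\leq\frac{d_z^2}{\eta}+d_w^2+\frac{\theta}{1-\theta}e .
\]
Taking $\ell_p$-norms and using $\|d^2\|_p\leq\|d\|_p^2$ completes the
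proof.
\end{proof}

\subsection{Upper bound for $\omega$}
The following estimate is where the centering equation matters. The
weights $v_k$ in (\ref{prod}) are nearly equal close to the new path,
however large or small the individual variables are.

\begin{lemma}\label{lem4}
If $\delta:=\delta(v)\leq1/5$, then $\|d_z\|_p\leq5\chi\delta$ and
$\|d_w\|_p\leq6\chi\delta$. Consequently,
$\omega\leq61\chi^2\delta^2/\eta$.
\end{lemma}
\begin{proof}
Put $\rho=-\log v$ and $d=d_z$, so that $d_w=\rho-d$ and
$e^{-1/5}\leq v_k\leq e^{1/5}$. By (\ref{prod}) and Lemma \ref{lem1}, the
numbers $t_k=v_k\psi(d_k)(\rho_k-d_k)$ satisfy
$\sum t_k^-\leq\chi^p\sum t_k^+$.

If $t_k>0$, then $d_k$ lies between $0$ and $\rho_k$, and hence
$t_k\leq e^{1/5}|\rho_k|^p$. On the set $I=\{k:|d_k|>2|\rho_k|\}$ we have
$t_k\leq-\frac12e^{-1/5}|d_k|^p$. It follows that
\[
\sum_{k\in I}|d_k|^p\leq2e^{2/5}\chi^p\delta^p\leq3\chi^p\delta^p .
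\]
The remaining components of $d$ have $\ell_p$-norm at most $2\delta$.
Thus $\|d\|_p\leq3^{1/p}\chi\delta+2\delta\leq5\chi\delta$, and
$\|d_w\|_p\leq\|d\|_p+\delta\leq6\chi\delta$.
\end{proof}

\subsection{Values for $\theta$ and $\tau$}
We choose
\begin{equation}\label{par}
\tau=\frac{\eta}{125\chi^2},\qquad
\theta=\frac{\tau}{2(2n)^{1/p}}=\frac{\eta}{250\chi^2(2n)^{1/p}} .
\end{equation}

\begin{lemma}\label{lem5}
With the values {\rm(\ref{par})}, all iterates of Algorithm 1 are
positive and satisfy {\rm(\ref{lin})} and $\delta(v)\leq\tau$.
\end{lemma}
\begin{proof}
The starting point is positive and satisfies (\ref{lin}). The components
of $v$ are $1\pm\theta g_i/(2\zeta)$, so $|\log v_k|\leq\theta$ and
$\delta(v)\leq\theta(2n)^{1/p}=\tau/2$.

Suppose that $\delta(v)\leq\tau$. By Lemma \ref{lem4},
$\omega\leq61\chi^2\tau^2/\eta=0.488\,\tau\leq\eta/4$. Since
$\theta\leq1/250$, Lemma \ref{lem3} gives $(z_+,w_+)>0$ and
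$\delta(v_+)\leq0.488\,\tau+0.503\,\tau<\tau$.
\end{proof}

\subsection{Complexity analysis}
We can now state the main result.

\begin{theorem}\label{main}
Let $1<p<\infty$ and $M\in\mathcal A_p(\chi)$, assume {\rm(\ref{xi})},
and let $0<\varepsilon\leq\xi/2$. With $\theta$ as in {\rm(\ref{par})},
Algorithm 1 finds an $\varepsilon$-solution of {\rm(LCP)} after at most
\[
\left\lceil\frac{250\,\chi^2(2n)^{1/p}}{\min\{1,p-1\}}
\left(p\log\frac{\chi\zeta}{\varepsilon}+\log\frac{4n}{\theta}\right)
\right\rceil
\]
iterations. For an $\ell_p$-accretive matrix and fixed $p$, this is
$O\big(n^{1/p}\log(n\zeta/\varepsilon)\big)$.
\end{theorem}
\begin{proof}
After $k$ iterations, $\mu\leq e^{-k\theta}\zeta^p/\theta$. For the stated
value of $k$ this is at most $\varepsilon^p/(4n\chi^p)$. By
Lemma~\ref{lem5}, every component of $v$ is at most $2$, so Lemma
\ref{lem2} applies.
\end{proof}

For $p=2$ we recover the classical order $(1+\kappa)\sqrt n$ of
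\cite{KMNY}. We next give problems for which $p>2$ is available. We keep
the assumptions (\ref{xi}) and $\varepsilon\leq\xi/2$.

\begin{corollary}\label{coracc}
Algorithm 1, with a suitable $p$, has the following iteration bounds.
\begin{itemize}
\item[\rm(a)] $O(p\,n^{1/p}\log(n\zeta/\varepsilon))$, if $M=I-W$ and the
operator norm of $W$ on $\ell_p$ is at most $1$, where $p\geq2$.
\item[\rm(b)] $O(n^{1/6}\log(n\zeta/\varepsilon))$, if $M$ is the
fourth-order finite difference matrix with stencil $(1,-16,30,-16,1)$
along each axis, restricted to any $n$ points of $\mathbb Z^d$.
\item[\rm(c)] $O(\log(2n)\log(\zeta/\varepsilon))$, if
$M_{ii}\geq\max\{\sum_{j\ne i}|M_{ij}|,\sum_{j\ne i}|M_{ji}|\}$ for all
$i$.
\end{itemize}
\end{corollary}
\begin{proof}
In each case we verify accretivity and apply Theorem \ref{main}.

(a) By H\"older's inequality,
$\psi(x)^TWx\leq\|x\|_p^{p-1}\|Wx\|_p\leq\|x\|_p^p$.

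(b) Write $\hat a=\sgn(a)|a|^{p/2}$. For real $a$ and $b$,
\begin{equation}\label{sv}
\frac{4(p-1)}{p^2}(\hat a-\hat b)^2\leq(a-b)\big(\psi(a)-\psi(b)\big)
\leq2(\hat a-\hat b)^2 .
\end{equation}
The left inequality is the Stroock--Varopoulos inequality; it follows by
applying the Cauchy--Schwarz inequality to
$\int_b^a|t|^{p/2-1}dt$. If $ab\geq0$, the right inequality follows from
$|a||b|^{p-1}+|a|^{p-1}|b|\geq2|ab|^{p/2}$. If $ab<0$, it follows from
$(|a|+|b|)(|a|^{p-1}+|b|^{p-1})\leq2(|a|^p+|b|^p)$.

Extend $x$ by zero to $\mathbb Z^d$, and let $L_h$ be the Laplacian of the
graph joining points at distance $h$ along an axis. The stencil is
$16L_1-L_2$, and $\hat x^TL_2\hat x\leq4\hat x^TL_1\hat x$. Summing
(\ref{sv}) over the edges with $p=6$, we obtain
\[
\psi(x)^TMx\geq\Big(16\cdot\frac59-8\Big)\hat x^TL_1\hat x\geq0 .
\]

(c) Young's inequality gives
$|\psi(x_i)x_j|\leq((p-1)|x_i|^p+|x_j|^p)/p$. Multiplying by $|M_{ij}|$
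and summing over $i\neq j$ shows that $M$ is $\ell_p$-accretive for every
$p$. We take $p=\log_2(4n)$, so that $(2n)^{1/p}\leq2$.
\end{proof}

Case (a) is the fixed point problem $x=\max\{0,Wx-q\}$, and no strict
contraction is needed. Case (b) is an obstacle problem whose matrix is in
general neither an $M$-matrix nor diagonally dominant. In case (c) the
matrix may be singular and nonsymmetric, with arbitrary off-diagonal
signs.

By allowing $\chi>1$, we obtain a bound for every $P$-matrix, that is,
every matrix with positive principal minors. Below, $\bar F$ denotes the
complement of $F$.

\begin{corollary}\label{cormax}
Let $M$ be a $P$-matrix. Let $\Lambda,\Gamma\geq1$ be such that, for all
nonempty $F\subseteq\{1,\dots,n\}$,
\[
\|M_{FF}^{-1}M_{F\bar F}\|_\infty\leq\Lambda,\qquad
\|M\|_\infty\|M_{FF}^{-1}\|_\infty\leq\Gamma .
\]
Then $M\in\mathcal A_p(4\Lambda)$ for $p=\log_2(4n\Gamma)$. With these
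parameters, the number of iterations of Algorithm 1 is
\[
O\Big(\Lambda^2\log(2n\Gamma)\log\frac{\Lambda\zeta}{\varepsilon}\Big).
\]
\end{corollary}
\begin{proof}
We use a standard identity. For a diagonal matrix $D\geq0$, expanding the
determinant and the adjugate of $M_{FF}+D$ in the entries of $D$ gives
\begin{equation}\label{conv}
(M_{FF}+D)^{-1}=\sum_{G\subseteq F}\pi_G\,M_{GG}^{-1},\qquad
\pi_G=\frac{\det M_{GG}\prod_{i\in F\setminus G}D_{ii}}{\det(M_{FF}+D)} .
\end{equation}
Here the inverses are padded with zeros, the empty determinant is $1$, and
the weights $\pi_G\geq0$ sum to $1$.

Let $\|x\|_\infty=1$, $\gamma=\Gamma/\|M\|_\infty$ and
$F=\{i:|x_i|\geq1/(2\Lambda)\}$. Suppose that
$\sgn(x_i)(Mx)_i<1/(2\gamma)$ for all $i\in F$. Then $(Mx)_F=b-Dx_F$ for
some diagonal $D\geq0$ and some $b$ with $\|b\|_\infty<1/(2\gamma)$. Thus
\[
x_F=(M_{FF}+D)^{-1}(b-M_{F\bar F}x_{\bar F}).
\]
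For $G\subseteq F$, the matrix $M_{GG}^{-1}M_{G\bar F}$ consists of
columns of $M_{GG}^{-1}M_{G\bar G}$. Hence (\ref{conv}) gives
$\|x_F\|_\infty\leq\gamma\|b\|_\infty+\Lambda\|x_{\bar F}\|_\infty<1$, a
contradiction.

Therefore some term $\psi(x_i)(Mx)_i$ is at least
$(2\Lambda)^{1-p}/(2\gamma)$. The left-hand side of (\ref{class}) is at
most $n\|M\|_\infty$. The ratio of the two sums in (\ref{class}) is thus
at most $2n\Gamma(2\Lambda)^{p-1}\leq(4\Lambda)^p$. Finally, $p\geq2$ and
$(2n)^{1/p}\leq2$, so Theorem \ref{main} gives the bound.
\end{proof}

The condition on $\Lambda$ is a weak maximum principle: $(Mx)_F=0$
implies $\|x_F\|_\infty\leq\Lambda\|x_{\bar F}\|_\infty$. It holds with
$\Lambda=1$ for every strictly row diagonally dominant matrix with
positive diagonal.

The next example shows that changing $p$ can achieve what no diagonal
scaling achieves.

\begin{example}\label{exsep}
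Let $0<\beta\leq1/8$. Write $x\in\mathbb R^4$ as
$(u+f,\,u-f,\,u'+f',\,u'-f')$, and define $M$ by
\[
Mx=(\beta u+h,\ \beta u-h,\ \beta u'+h',\ \beta u'-h'),\quad
h=f+\frac{u'}4,\quad h'=f'+\frac u4 .
\]
For $x=(1,1,-\frac18,\frac18)$, the products $x_i(Mx)_i$ are
$\beta,\beta,-\frac1{64},-\frac1{64}$. Exchanging the two halves of $x$
exchanges the two halves of this list. Positive row and column scalings
multiply the products by fixed positive weights. One of the two halves
has at least half of the total weight, so every scaling of $M$ has
\[
1+4\kappa\geq\frac1{64\beta}.
\]

On the other hand, let $\|x\|_\infty=1$. By symmetry we may assume that
$|u|+|f|=1$. If $|f|\geq1/3$, then an index $i\leq2$ with $|x_i|=1$ has
$\psi(x_i)(Mx)_i\geq|f|-1/4\geq1/12$. If $|f|<1/3$, then $x_1$ and $x_2$
have the sign of $u$ and modulus at least $1/3$, while
$(Mx)_1+(Mx)_2=2\beta u$. In both cases some term $\psi(x_i)(Mx)_i$ is at
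least $2\beta3^{-p}$. The left-hand side of (\ref{class}) is at most $6$.
Hence $M\in\mathcal A_p(6)$ for $p=\log_2(3/\beta)$, and Algorithm~1 needs
$O(\log(1/\beta)\log(\zeta/\varepsilon))$ iterations. Bounds polynomial in
the optimized handicap grow as a power of $1/\beta$.

This matrix also has a bounded $\Lambda$. Indeed, in both cases the index
$i$ found above has $|x_i|\geq1/3$ and $x_i(Mx)_i>0$. So $M$ is a
$P$-matrix, and $(Mx)_F=0$ implies
$\|x\|_\infty\leq3\|x_{\bar F}\|_\infty$.
\end{example}

\section{Lower bounds}
We now ask whether another centering equation or longer steps could give
a smaller exponent. The iterates of a method, joined by line segments,
form a polygonal curve. We bound the number of its segments from below,
with no restriction on the search directions or the step lengths.

\subsection{A chain of constraints}
Let $C\geq1$, $A\geq12C$ and $0<\varepsilon<1$, and let $k$ be a positive
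integer with
\begin{equation}\label{kk}
k\leq\frac{A}{12C}\log\frac1\varepsilon .
\end{equation}
Put $B=A/(4C)-1$ and $c_j=4C(1-1/B)^{k-j}$ for $0\leq j\leq k$. Let
$\mathcal S$ be the set of nonnegative vectors
$(\lambda,x_1,s_1,\dots,x_k,s_k)$ such that
\begin{equation}\label{chain}
s_j=x_j-x_{j-1}+c_j\quad(1\leq j\leq k),\qquad
\text{where }x_0:=A\lambda-Bc_0,
\end{equation}
and
\begin{equation}\label{near}
\min\{x_j,s_j\}\leq C\lambda\quad(1\leq j\leq k).
\end{equation}

\begin{lemma}\label{lem6}
Every polygonal curve in $\mathcal S$ from a point with $\lambda\geq1$ to
a point with $\lambda\leq\varepsilon$ has at least $k/2$ segments.
\end{lemma}
\begin{proof}
We have $B\geq A/(6C)\geq2$, so $1-1/B\geq e^{-2/B}$ and (\ref{kk}) gives
$c_0\geq4C\varepsilon$. The numbers $c_j$ increase, and
$Bc_{j-1}+c_j=Bc_j$. Since $s_j\geq0$, induction yields
\begin{equation}\label{xlow}
x_j\geq A\lambda-Bc_j\qquad(0\leq j\leq k).
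\end{equation}
We claim that, at any point of $\mathcal S$ and for $0\le j\le k$, the
inequality $x_j\leq c_j$ implies
\begin{equation}\label{off}
C\lambda\leq\frac{c_j}4,\qquad x_l\leq\frac{c_j}4\ \ (l>j),\qquad
s_l\geq\frac{3c_l}4\ \ (l\geq j+2).
\end{equation}
The first inequality follows from (\ref{xlow}) and $A=4C(B+1)$. If
$x_{l-1}\leq c_l$, then $s_l\geq x_l$ by (\ref{chain}), and so
$x_l\leq C\lambda$ by (\ref{near}). This gives the second inequality by
induction. The third follows from $s_l\geq c_l-x_{l-1}$.

At the first point of the curve, (\ref{xlow}) gives
$x_j\geq(B+1)c_k-Bc_j\geq c_j$ for all $j$. At the last point,
$A\lambda\leq(B+1)c_0$, so $x_0\leq c_0$, and (\ref{off}) gives
$x_j\leq c_j$ for all $j$. Hence, for each $1\leq j\leq k$, the curve
contains a point $P_j$ at which $x_j=c_j$.

Suppose that $P_j$ and $P_l$ lie on the same segment, with $l\geq j+2$. By
(\ref{off}), their midpoint satisfies
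\[
x_l\geq\frac{c_l}2,\qquad s_l\geq\frac{3c_l}8,\qquad
C\lambda\leq\frac{c_l}4 .
\]
This contradicts (\ref{near}). So no segment contains two of the points
$P_1,P_3,P_5,\dots$
\end{proof}

\subsection{Arbitrary centering equations}
For $C\geq1$, consider the neighborhood
\[
\mathcal N(C):=\Big\{(x,s)\geq0:\ s=Mx+q,\ \
\err(x,s)\leq C\min_i\max\{x_i,s_i\}\Big\}.
\]
If all pairs $(x_i,s_i)$ of a feasible point lie on one nonincreasing
curve in the plane, then no pair strictly dominates another, and the point
belongs to $\mathcal N(1)$. Thus $\mathcal N(1)$ contains the path of
every centering equation of this kind. Every feasible point within a
componentwise factor $\sqrt C$ of such a path lies in $\mathcal N(C)$.

\begin{theorem}\label{low1}
Let $p>1$, $C\geq1$, $0<\varepsilon<1$ and $n\geq2(12C)^p$. There is an
LCP of size $n$ with an $\ell_p$-accretive matrix such that every
polygonal curve in $\mathcal N(C)$ from a point with $\err\geq C$ to a
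point with $\err\leq\varepsilon$ has at least
\[
\frac12\left\lfloor\min\left\{\frac n2,\
\frac{(n/2)^{1/p}}{12C}\log\frac1\varepsilon\right\}\right\rfloor
\]
segments.
\end{theorem}
\begin{proof}
Let $A=(n/2)^{1/p}$, and let $k$ be the integer part in the statement. We
may assume that $k\geq1$. For $i>k$ take the equation $s_i=x_i$. Let
$\lambda$ be the average of these $n-k\geq n/2$ variables $x_i$, and take
(\ref{chain}) as the first $k$ equations. Then $M=I-W$, where
\[
\|Wx\|_p^p=\frac n2|\lambda|^p+\sum_{j=1}^{k-1}|x_j|^p\leq\|x\|_p^p
\]
by Jensen's inequality. So $M$ is $\ell_p$-accretive by H\"older's
inequality.

Since $s_i=x_i$ for $i>k$, every point of $\mathcal N(C)$ satisfies
\[
\min_i\max\{x_i,s_i\}\leq\lambda\leq\err(x,s),
\]
and hence $\err(x,s)\leq C\lambda$. Thus (\ref{near}) holds, and the curve
goes from $\lambda\geq1$ to $\lambda\leq\varepsilon$. As $\lambda$ is
linear in $x$, Lemma \ref{lem6} applies.
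\end{proof}

The feasible version of Algorithm 1 belongs to this class of methods. It
is obtained by deleting $y$ and $r$ and starting from a feasible point
with $\delta(v)\leq\tau$. Lemmas \ref{lem3} and \ref{lem4} and the
induction step of Lemma \ref{lem5} are unchanged. Each step changes each
variable by at most one half of its value, so the trajectory lies in
$\mathcal N(3e^{2\tau})\subseteq\mathcal N(4)$. Hence, for fixed $p$ and
$\varepsilon\le1/2$, the order $n^{1/p}\log(1/\varepsilon)$ is optimal in
this class as long as it does not exceed $n$.

\subsection{The classical central path}
The last result shows that an equivalent transformation cannot replace
the change of path.

\begin{theorem}\label{low2}
Let $p>1$, $p\neq2$, $C\geq1$ and $n\geq2$. There is an LCP of size $n$
with an $\ell_p$-accretive matrix for which the following holds. Consider
a polygonal curve of strictly feasible points, all satisfying
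$\max_ix_is_i\leq C^2\min_ix_is_i$. If it reduces $x^Ts/n$ from at least
$C^2$ to at most $1/(9C^2)$, then it has at least $(n-1)/2$ segments.
\end{theorem}
\begin{proof}
Take $k=n-1$, $A=12Cn$ and $\varepsilon=1/3$, so that (\ref{kk}) holds.
Since $p\neq2$, there is $b>0$ with $b^{1-p/2}=A$. Let the last equation
be $s_n=b^px_n$. Put $\lambda=b^{p/2}x_n$, so that $A\lambda=bx_n$, and
take (\ref{chain}) as the first $k$ equations.

For $x\in\mathbb R^n$, let $(u_0,u_1,\dots,u_k)=(bx_n,x_1,\dots,x_k)$.
H\"older's inequality gives
\[
\psi(x)^TMx=\|u\|_p^p-\sum_{j=1}^k\psi(u_j)u_{j-1}\geq0 ,
\]
so $M$ is $\ell_p$-accretive.

On the curve we have $\lambda^2=x_ns_n$. Therefore
$\min\{x_j,s_j\}\leq\sqrt{x_js_j}\leq C\lambda$, and $\lambda^2$ is within
a factor $C^2$ of $x^Ts/n$. The curve thus goes from $\lambda\geq1$ to
$\lambda\leq1/3$, and Lemma \ref{lem6} applies.
\end{proof}

\section{Conclusions}
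Transforming only one factor of the centering equation changes the
exponent in the iteration bound. For $\ell_p$-accretive LCPs with a known
bound on a solution, the equation $x^{p-1}s=\mu e$ gives a full-Newton
step IIPM with exponent $1/p$. This exponent is optimal for feasible
path-following with a common centering equation in all coordinates. With
$p$ of logarithmic size, the same algorithm has a polylogarithmic bound
for polynomially conditioned $P$-matrices that satisfy a weak maximum
principle with a bounded constant.

The results have three limits. General LO corresponds to $p=2$, where our
bound has the classical order $\sqrt n$. The factor $\chi^2$ is not
claimed to be optimal, and for $p=2$ and large $\kappa$ the bound of
\cite{MVV} is better. Finally, the lower bounds do not cover methods that
rescale the problem or give the coordinates very different weights.
Whether such methods can go below $n^{1/p}$ on all $\ell_p$-accretive
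problems is left open.

\begin{thebibliography}{99}
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig,
Log-barrier interior point methods are not strongly polynomial,
\emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 140--178.

\bibitem{Darvay} Zs. Darvay, New interior point algorithms in linear
programming, \emph{Adv. Model. Optim.} 5 (2003), 51--92.

\bibitem{Takacs} Zs. Darvay and P.-R. Tak\'acs, New method for determining
search directions for interior-point algorithms in linear optimization,
\emph{Optim. Lett.} 12 (2018), 1099--1116.

\bibitem{NV} M. E.-Nagy and L. A. V\'egh, Handicap reduction for linear
complementarity problems, arXiv:2605.10701.

\bibitem{HRT} D. den Hertog, C. Roos and T. Terlaky, Inverse barrier
methods for linear programming, \emph{RAIRO Rech. Op\'er.} 28 (1994),
135--163.

\bibitem{Karmarkar} N. Karmarkar, A new polynomial-time algorithm for
linear programming, \emph{Combinatorica} 4 (1984), 373--395.

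\bibitem{Kheirfam} B. Kheirfam, A new search direction for full-Newton
step infeasible interior-point method in linear optimization, arXiv
preprint, February 2021.

\bibitem{KMNY} M. Kojima, N. Megiddo, T. Noma and A. Yoshise, \emph{A
Unified Approach to Interior Point Algorithms for Linear Complementarity
Problems}, Lecture Notes in Comput. Sci. 538, Springer, 1991.

\bibitem{LP} G. Lumer and R. S. Phillips, Dissipative operators in a
Banach space, \emph{Pacific J. Math.} 11 (1961), 679--698.

\bibitem{MVV} H. Ma, L. A. V\'egh and A. Vladu, Newton steps are faster
for linear complementarity problems, arXiv:2611.07815.

\bibitem{Pan} S. Pan, X. Li and S. He, An infeasible primal-dual interior
point algorithm for linear programs based on logarithmic equivalent
transformation, \emph{J. Math. Anal. Appl.} 314 (2006), 644--660.

\bibitem{PC} J.-S. Pang and R. Chandrasekaran, Linear complementarity
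problems solvable by a polynomially bounded pivoting algorithm,
\emph{Math. Program. Study} 25 (1985), 13--27.

\bibitem{Roos} C. Roos, A full-Newton step $O(n)$ infeasible
interior-point algorithm for linear optimization, \emph{SIAM J. Optim.} 16
(2006), 1110--1136.

\bibitem{NewRoos} C. Roos, An improved and simplified full-Newton step
$O(n)$ infeasible interior-point method for linear optimization,
\emph{SIAM J. Optim.} 25 (2015), 102--114.

\bibitem{RTV} C. Roos, T. Terlaky and J.-Ph. Vial, \emph{Theory and
Algorithms for Linear Optimization: An Interior Point Approach}, Wiley,
1997.

\bibitem{TY} M. J. Todd and Y. Ye, A lower bound on the number of
iterations of long-step primal-dual linear programming algorithms,
\emph{Ann. Oper. Res.} 62 (1996), 233--252.

\bibitem{Unified} Unified infeasible interior-point methods for
$P_*(\kappa)$-linear complementarity problems via algebraically equivalent
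transformations, arXiv:2612.43763.

\bibitem{Vladu} A. Vladu, Breaking the barrier of self-concordant
barriers: faster interior point methods for M-matrices, in \emph{Proc.
57th ACM Symposium on Theory of Computing}, 2025.
\end{thebibliography}

\end{document}
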